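# The approximability of railway network design with optional trains on arborescences under pulsed timetables

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a long-term timetable overloads a railway line, the planner can expand the line, or cancel optional trains and pay a penalty. If no train is optional, the cheapest expansion of an arborescence with fixed departure times is found by counting. We ask how much harder optional trains make this problem.

We answer this for pulsed timetables, in which the trains compete for capacity in separate groups, without headway or connection constraints. This covers capacities per time step as well as capacities for the whole time horizon. Rounding a linear program approximates the sum of expansion costs and penalties within $e/(e-1)\approx1.582$, for any number of scenarios. Our main result is that, under the Unique Games Conjecture, achieving any smaller constant factor is NP-hard. This holds even if all trains leave the root at the same time and all costs and penalties equal one.

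If all trains start at the root, the problem reduces to a minimum cut on a path, but is APX-hard with a single junction.

**Keywords:** Railway Network Design, Optional Trains, Robust Optimization, Approximation Algorithms, Unique Games

## 1 Introduction

In timetable-based planning, a railway network is dimensioned for a timetable that will be operated many years later. Not every train in such a timetable justifies new infrastructure. One expansion relieves one line in every possible future timetable, whereas one cancellation relieves a whole route in only one of them. The planner has to weigh these two measures against each other.

An optimization model for timetable-based infrastructure design is given by Schöbel et al. in [14]. In [13], Sander et al. describe an uncertain timetable through scenarios and optional trains. Friesen et al. [5] formulate this problem on a time-expanded network. They prove that the deterministic problem is NP-hard, and that it is polynomially solvable on arborescences if the departure times are fixed. Their complexity analysis does not include optional trains.

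The choice of cancellations is a covering problem, in which a line needs a certain number of cancellations unless its expansion is paid for. The closest problem of this kind that we know is partial interval multicover. It corresponds to one group of competing trains on a path, with a bound on the number of expansions. In [9], Li et al. give an approximation scheme for its unweighted version and prove a weighted version NP-complete. Neither junctions nor expansions shared between scenarios occur there.

To our knowledge, it has not been asked whether the easy case of [5] stays easy with optional trains. We show that it does not. For pulsed timetables without headways and connections, we give an $e/(e-1)$-approximation (Theorem 1) and prove that this factor is best possible under the Unique Games Conjecture of Khot [8] (Theorem 2). A proof of the conjecture has been released in [11]. We keep the conjecture as an explicit hypothesis, and our other results do not need it.

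The algorithm combines known ideas. Threshold rounding for prize-collecting problems is due to Bienstock et al. [4], and the random threshold to Goemans [6]. Rounding to an integral linear program is studied by Hassin and Segev [7].

The lower bound is the main contribution. It uses the subcube test of Bansal and Khot [3] with cyclic shifts, as Svensson does in [16]. An arborescence poses an additional obstacle: different branches share no arcs, so a solution could bypass the test by treating the branches differently. We prevent this by placing each scenario at a random position and scale in a deep tree.

Section 2 fixes the model, and Section 3 gives the linear program and its rounding. Section 4 proves the lower bound and then treats paths and networks with one junction. Section 5 lists open questions.

## 2 Problem definition and notation

The network is an arborescence with arc set $E$, that is, a directed tree whose arcs point away from a root. A *junction* is a node with at least two outgoing arcs. Each arc $a$ has a travel time and a capacity $c_a\in\mathbb N_0$. The capacity can be expanded by $\tilde c_a\in\mathbb N_0$ at cost $k_a\ge0$.

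The scenarios are disjoint sets $V_1,\dots,V_m$ of individually listed trains. Each train has an origin, a destination and a fixed departure time, and it follows its unique route without waiting. A train $v$ in the set $V_{opt}$ of optional trains may be cancelled for a penalty $k_v\ge0$.

A solution consists of one set of expanded arcs, common to all scenarios, and a set of cancelled optional trains. In every scenario, at most $c_a$ running trains may enter $a$ within any $\tilde t$ consecutive time steps. This bound rises to $c_a+\tilde c_a$ if $a$ is expanded. The *robust design problem* asks for a solution that minimizes the sum of expansion costs and penalties.

We write the objective with penalties, as in [13]. The formula in [5] rewards running trains instead, which differs by an additive constant. Headways, connections and VIA-nodes are omitted throughout.

**Definition 1.** A timetable is *pulsed* if each scenario can be partitioned into *pulses* with the following property. Two trains of the scenario that use a common arc enter it less than $\tilde t$ time steps apart if and only if they belong to the same pulse.

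Every timetable is pulsed in each of the following cases.

- The window $\tilde t$ covers the time horizon. Then each scenario is a pulse.
- All trains leave the root at the same time. Again each scenario is a pulse.
- The capacity is given per time step, so $\tilde t=1$. Then we group the trains of a scenario by their departure time minus the travel time from the root to their origin.

In a pulsed timetable, valid pulses are found as the connected components of the relation of entering a common arc less than $\tilde t$ steps apart in the same scenario.

On any arc, a window contains trains of only one pulse of a scenario, and all trains of that pulse fit into one window. Hence there is one capacity constraint for each pulse $g$ and arc $a$. Let the *excess* $d_{g,a}$ be the number of trains of $g$ that use $a$, minus $c_a$. Let $O_{g,a}$ be the set of optional trains of $g$ that use $a$. We have to cancel at least $d_{g,a}$ trains of $O_{g,a}$ if $a$ is not expanded, and at least $d_{g,a}-\tilde c_a$ if it is.

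## 3 Mixed Integer Linear Programming Formulation

The binary variable $b_a$ states that arc $a$ is expanded, and the binary variable $y_v$ states that train $v$ is cancelled.

*Objective function.*
$$\min\ \sum_{a\in E}k_ab_a+\sum_{v\in V_{opt}}k_vy_v. \tag{1}$$

*Capacity with expansion.* Some cancellations may be needed even on an expanded arc:
$$\sum_{v\in O_{g,a}}y_v\ \ge\ d_{g,a}-\tilde c_a\qquad\forall g,a. \tag{2}$$

*Capacity without expansion.* A continuous variable $z_{v,a}$ counts the cancellation of $v\in O_{g,a}$ only if $a$ is not expanded:
$$\sum_{v\in O_{g,a}}z_{v,a}\ \ge\ d_{g,a}(1-b_a),\qquad 0\le z_{v,a}\le\min\{y_v,\,1-b_a\}\qquad\forall g,a. \tag{3}$$
For $b_a=0$ this demands $d_{g,a}$ cancellations, and for $b_a=1$ it demands nothing. So the program models the problem exactly.

### 3.1 Rounding the Model

**Theorem 1.** *The robust design problem on arborescences with pulsed timetables has a deterministic polynomial-time $e/(e-1)$-approximation algorithm.*

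*Proof.* First suppose that the expansions are fixed. The constraint matrix for the cancellations has one block per pulse, and each block is an incidence matrix of arcs and directed paths in a directed tree. This is a network matrix and therefore totally unimodular [15, Chapter 19]. Hence optimal cancellations can be computed in polynomial time, and they cost no more than any feasible fractional cancellations. Applying this with all arcs expanded decides feasibility.

Let $(b,y,z)$ be optimal for the relaxation of (1)–(3) with $b_a,y_v\in[0,1]$. Draw $\theta$ uniformly from $[1/e,1]$. Expand the arcs with $1-b_a<\theta$, and put $y'_v=\min\{1,y_v/\theta\}$.

On an expanded arc, $y'$ is feasible by (2), because $y'\ge y$. On any other arc we have $1-b_a\ge\theta$, and so $z_{v,a}/(1-b_a)\le y'_v$. Then (3) gives $\sum_{v\in O_{g,a}}y'_v\ge d_{g,a}$. Thus the optimal cancellations for these expansions cost at most $\theta^{-1}\sum_vk_vy_v$. Moreover,
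$$\Pr[a\text{ is expanded}]\le\frac{b_a}{1-1/e},\qquad \mathbb E[\theta^{-1}]=\frac1{1-1/e}\int_{1/e}^1\frac{d\theta}{\theta}=\frac1{1-1/e}.$$
The expected cost is therefore at most $e/(e-1)$ times the value of the relaxation. Thresholds on $b$ produce at most $|E|+1$ sets of arcs. We try all of them and return the best feasible solution. ∎

### 3.2 A Tight Example

For an integer $q\ge2$ and $0\le i\le q$, let
$$T_i=q^i(q-1)^{q-i},\qquad \alpha_i=(1-1/q)^i=T_0/T_i.$$
For $i\ge1$, let $\kappa_i=T_i-T_{i-1}=T_i/q$. Since $\kappa_i\alpha_i=T_0/q$, we have
$$\sum_{i=1}^q\kappa_i=T_q-T_0,\qquad \sum_{i=1}^q\kappa_i(1-\alpha_i)=T_q-2T_0. \tag{4}$$

Let one pulse of $T_q$ optional trains with penalty 1 traverse a path $a_0,\dots,a_q$, where $a_i$ has excess $T_i$. The arc $a_0$ cannot be expanded. For $i\ge1$, an expansion of $a_i$ costs $\kappa_i$ and removes the excess.

If $a_i$ is the last unexpanded arc, a solution costs at least $T_i+\sum_{l>i}\kappa_l=T_q$. The relaxation admits $b_{a_i}=1-\alpha_i$ and $y_v=z_{v,a}=\alpha_q$, at cost $T_q-T_0$. The ratio $1/(1-\alpha_q)$ tends to $e/(e-1)$.

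## 4 Complexity

The example only limits our relaxation. We now show that the same factor limits every polynomial algorithm, by a reduction from Unique Games.

**Definition 2.** An instance of *Unique Games* consists of a regular bipartite graph with sides $L$ and $W$, a label set $[R]=\{1,\dots,R\}$, and a permutation $\pi_{uw}$ of $[R]$ for each edge $uw$ with $u\in L$ and $w\in W$. A labelling $\lambda$ satisfies $uw$ if $\lambda(u)=\pi_{uw}(\lambda(w))$. The *value* of the instance is the largest fraction of edges that a labelling satisfies.

The Unique Games Conjecture states that for every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$ [8], [16, Conjecture 2.3].

**Theorem 2.** *Assume the Unique Games Conjecture, and let $1\le\gamma<e/(e-1)$. It is NP-hard to approximate the robust design problem on arborescences within the factor $\gamma$. This holds even if all trains are optional and leave the root at time 0, all expansion costs and penalties equal 1, and the number of junctions is bounded by a constant depending only on $\gamma$.*

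The proof needs three lemmas. The first lets us prescribe the excesses freely. An *antichain* is a set of arcs no two of which lie on a common directed path.

**Lemma 1.** *Let an arborescence, positive integers $k_a$ and integers $0\le d_{n,a}\le D$ for $n=1,\dots,m$ be given. For a set $U\subseteq E$ of unexpanded arcs, put*
$$\operatorname{pen}_n(U)=\max_{A\subseteq U\text{ antichain}}\ \sum_{a\in A}d_{n,a},\qquad \operatorname{cost}(U)=\sum_{a\notin U}k_a+\sum_{n=1}^m\operatorname{pen}_n(U).$$
*In time polynomial in $m$, $D$ and $\sum_ak_a$, one can construct a robust design instance on a subdivision of the arborescence with optimum $\min_U\operatorname{cost}(U)$. All its trains are optional and leave the root at time 0, and all its costs and penalties equal 1. Each of its solutions yields a set $U$ of no larger cost.*

*Proof.* Replace each arc $a$ by a path of $k_a$ copies with cost 1 and the same numbers $d_{n,a}$. An antichain contains at most one copy, and the copies are interchangeable. So once one copy lies in $U$, adding the others does not increase the cost. We may therefore assume $k_a=1$ for all $a$.

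Let all travel times be 1. Set $\tilde c_a=D$, and let $c_a$ be $D$ times the number of arcs strictly below $a$. Summing over the arcs $a'$ that leave the head of $a$, we obtain
$$c_a+d_{n,a}\ \ge\ c_a=\sum_{a'}(c_{a'}+D)\ \ge\ \sum_{a'}(c_{a'}+d_{n,a'}).$$
In scenario $n$, let the difference of the two outer terms be the number of trains from the root to the head of $a$. Then exactly $c_a+d_{n,a}$ trains use $a$, so its excess is $d_{n,a}$. An expanded arc needs no cancellations.

No train uses two arcs of an antichain, so at least $\operatorname{pen}_n(U)$ cancellations are necessary in scenario $n$. For the converse, process the arcs of $U$ from the leaves towards the root. If fewer than $d_{n,a}$ trains on $a$ are cancelled, mark $a$ and cancel further trains on $a$ until there are exactly $d_{n,a}$.

The topmost marked arcs form an antichain, and every cancelled train uses one of them. Each such arc $a$ carries exactly $d_{n,a}$ cancelled trains, because all later cancellations happen in other branches. Hence at most $\operatorname{pen}_n(U)$ trains are cancelled. ∎

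The second lemma is an averaging argument over scales. Let $H=(q+1)^J$ for a positive integer $J$. For $0\le j\le J$, split $\{1,\dots,H\}$ into consecutive *$j$-blocks* of length $(q+1)^j$. Given a position $h$ and a scale $j<J$, the $(j+1)$-block containing $h$ consists of $j$-blocks $B_0,\dots,B_q$, in this order. We call a set $Z\subseteq\{1,\dots,H\}$ *mixed* if it meets some but not all of $B_0,\dots,B_q$.

**Lemma 2.** *For independent uniform $h\in\{1,\dots,H\}$ and $j\in\{0,\dots,J-1\}$, a fixed set $Z$ is mixed with probability at most $(q+1)/J$.*

*Proof.* Let $\varphi_j$ be the fraction of $j$-blocks that meet $Z$. For each $(j+1)$-block, take the indicator that it meets $Z$ and subtract the fraction of its $j$-blocks that meet $Z$. This difference is nonnegative, it is at least $1/(q+1)$ in the mixed case, and its average is $\varphi_{j+1}-\varphi_j$.

For fixed $j$, the probability is thus at most $(q+1)(\varphi_{j+1}-\varphi_j)$. These bounds sum to at most $q+1$ over all $j$. ∎

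The third lemma concerns the subcube test. Let $\Omega=\mathbb Z_q^q$, and let $\varepsilon\in(0,1)$ be such that $\varepsilon R$ is an integer. For $x\in\Omega^R$ and a sequence $S\in[R]^{\varepsilon R}$, let $C_{x,S}$ be the set of vectors in $\Omega^R$ that agree with $x$ outside $S$.

The degree-$\Delta$ influence of a coordinate $l$ on $f:\Omega^R\to\{0,1\}$ is the sum of $|\hat f(\chi)|^2$ over the characters $\chi$ that depend on $l$ and on at most $\Delta$ coordinates in total. By Parseval's identity, these influences sum to at most $\Delta$. We use the following form of the "It Ain't Over Till It's Over" theorem of Mossel et al. [10]; see also [3].

**Fact** ([16, Theorem 4.1]). *For all $\varepsilon,\delta>0$ and every $\Omega$ there are $\eta>0$ and integers $t_0,\Delta$ with the following property. Let $f_1,\dots,f_{t_0}:\Omega^R\to\{0,1\}$ each have mean at least $\delta$. Suppose that no coordinate has degree-$\Delta$ influence above $\eta$ on two of them. Then, for independent uniform $x$ and $S$, the probability that all of them vanish on $C_{x,S}$ is at most $\delta$.*

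Given a Unique Games instance, let $P=W\times\Omega^R$ be the set of *points*. A *test* consists of a vertex $u\in L$, neighbours $w_1,\dots,w_t$ of $u$, a vector $x\in\Omega^R$ and a sequence $S\in[R]^{\varepsilon R}$. In a random test, $u$ is uniform, and the other components are independent and uniform given $u$. For each $\sigma\in\Omega$, a test defines the set
$$Q_\sigma=\bigl\{(w,x')\in P:\ w\in\{w_1,\dots,w_t\},\ \ x'_l=x_{\pi_{uw}(l)}+\sigma\ \text{ whenever }\pi_{uw}(l)\notin S\bigr\}.$$
For $Y\subseteq P$, let $\nu_u(Y)$ be the probability that $(w,x')\in Y$ for a uniform neighbour $w$ of $u$ and a uniform $x'$.

**Lemma 3.** *For all $q$ and $\varepsilon,\delta\in(0,1)$ there are $t$ and $\zeta>0$, independent of $R$, with the following property. If the instance has value at most $\zeta$, then for every $Y\subseteq P$ and $\sigma\in\Omega$ a random test satisfies*
$$\Pr[\nu_u(Y)>2\delta\ \text{ and }\ Q_\sigma\cap Y=\emptyset]\le3\delta.$$

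*Proof.* We follow the usual decoding argument, as in [3, 16]. Adding $\sigma$ to every coordinate of $x$ preserves its distribution, so we may assume $\sigma=0$. Take $\eta,t_0,\Delta$ from the Fact. Choose $t$ such that $t$ independent trials with success probability $\delta$ give at least $t_0$ successes with probability at least $1-\delta$. Put $\zeta=\delta\eta^2/(t\Delta)^2$.

Let $f_w(x')$ be the indicator of $(w,x')\in Y$, and let $f_{uw}(x)=f_w(x\circ\pi_{uw})$. Then $Q_0$ misses $Y$ exactly if $f_{uw_1},\dots,f_{uw_t}$ all vanish on $C_{x,S}$. Let $I_w$ be the set of coordinates with degree-$\Delta$ influence above $\eta$ on $f_w$. We have $|I_w|\le\Delta/\eta$, and the corresponding set for $f_{uw}$ is $\pi_{uw}(I_w)$.

Two neighbours $w,w'$ of $u$ *collide* if $\pi_{uw}(I_w)$ meets $\pi_{uw'}(I_{w'})$. Let $\beta$ be the probability of a collision for a uniform $u$ and two independent uniform neighbours. Give each $w$ a random label from $I_w$. Independently, let each $u$ pick a random neighbour $w'$ and a random label from $\pi_{uw'}(I_{w'})$. An arbitrary label is used where such a set is empty.

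In expectation, this labelling satisfies at least a fraction $\beta(\eta/\Delta)^2$ of the edges. Hence $\beta\le\delta/t^2$, and two of $w_1,\dots,w_t$ collide with probability at most $\delta$.

Call $w$ *heavy* if $f_w$ has mean at least $\delta$. If $\nu_u(Y)>2\delta$, then at least a fraction $\delta$ of the neighbours of $u$ is heavy. For such $u$, fewer than $t_0$ of $w_1,\dots,w_t$ are heavy with probability at most $\delta$. If there is no collision and at least $t_0$ of them are heavy, the Fact bounds the probability of $Q_0\cap Y=\emptyset$ by $\delta$. The three bounds add up to $3\delta$. ∎

The reduction spreads the arc $a_i$ of Section 3.2 over the $q^i$ branches on level $i$ of a $q$-ary tree. An integral solution reaches the fractional value $T_q-T_0$ if it leaves exactly a $(q-1)$-ary subtree unexpanded. A good labelling achieves this in almost all scenarios at once. Without one, no solution will do much better than treating all branches of a level alike.

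*Proof of Theorem 2.* Choose $q\ge2$ and $\varepsilon\in(0,1/2)$ with $1/\varepsilon\in\mathbb N$ such that
$$\frac{1-2\varepsilon}{1-\alpha_q+2\varepsilon}>\gamma. \tag{5}$$
Put
$$J=\frac{(q+1)q^q}{\varepsilon},\qquad H=(q+1)^J,\qquad \delta=\frac{\varepsilon}{8q^{H+q}}.$$
Take $t$ and $\zeta$ from Lemma 3, and decrease $\zeta$ so that $t\zeta\le\varepsilon$. We reduce from Unique Games with this $\zeta$. To make $\varepsilon R$ an integer, we replace the label set by $[R]\times[1/\varepsilon]$ and let the permutations fix the second component. This preserves the value. All these parameters depend only on $\gamma$.

*Network.* We construct the data of Lemma 1. A single arc $a_0$ leaves the root. For every word $s$ over $\mathbb Z_q$ with $1\le|s|\le H$ there is a *section*. It is a directed path made of the arcs $(s,i,p)$ with $1\le i\le q$ and $p\in P$, in any order. We call $i$ the *class* of such an arc.

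The sections of one-letter words start at the head of $a_0$. Every other section starts at the end of the section of its word without the last letter. So two section arcs lie on a common directed path exactly if the word of one is a prefix of the word of the other. There are fewer than $2q^H$ words, which also bounds the number of junctions.

*Scenarios and costs.* For each combination of a test, a word $\omega\in\mathbb Z_q^H$, a position $h\in\{1,\dots,H\}$ and a scale $j\in\{0,\dots,J-1\}$, we create $|P|$ identical scenarios. Let $m$ be the total number of scenarios. All probabilities below refer to a uniformly random scenario. The expansion costs are
$$k_{a_0}=mT_q,\qquad k_{(s,i,p)}=\frac{m\,\kappa_i}{H\,q^{|s|}\,|P|}.$$
They are positive integers, because $Hq^H|P|$ divides $m$. The arcs of class $i$ cost $m\kappa_i$ in total. The number of scenarios and all costs are polynomially bounded.

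*Excesses.* Fix a scenario, and let $B_0,\dots,B_q$ be the blocks given by $h$ and $j$. Consider $\sigma=(\sigma_1,\dots,\sigma_i)\in\mathbb Z_q^i$ with $1\le i\le q$. Let $\omega^\sigma$ arise from $\omega$ by adding $\sigma_l$ to the letter at the first position of $B_l$, for $l=1,\dots,i$. To define $Q_\sigma$, we fill up $\sigma$ with zeros to length $q$. Put
$$\Gamma_\sigma=\{(s,i,p):\ s\text{ is a prefix of }\omega^\sigma,\ |s|\in B_i,\ p\in Q_\sigma\}.$$
For the empty sequence, put $\Gamma_\emptyset=\{a_0\}$. The arcs of $\Gamma_\sigma$ get excess $(q-1)^{q-|\sigma|}$, and all other arcs get excess 0.

If $\sigma$ is a prefix of $\sigma'$, then all words occurring in $\Gamma_\sigma\cup\Gamma_{\sigma'}$ are prefixes of $\omega^{\sigma'}$. These arcs therefore lie on one directed path. If neither sequence is a prefix of the other, they differ at some index $l$. Then the words of $\Gamma_\sigma$ and $\Gamma_{\sigma'}$ differ at the first position of $B_l$, and no directed path meets both sets. As sequences of different lengths use different classes, the sets $\Gamma_\sigma$ are pairwise disjoint.

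Given $U$, we call $\sigma$ *blocked* if $\Gamma_\sigma$ meets $U$. The penalty of the scenario is then
$$\max\Bigl\{\sum_{\sigma\in\mathcal A}(q-1)^{q-|\sigma|}:\ \mathcal A\text{ is a prefix-free set of blocked sequences}\Bigr\}. \tag{6}$$
It never exceeds $q^q=T_q$, since $\sigma$ has $q^{q-|\sigma|}$ extensions of length $q$.

*Value at least $1-\zeta$.* Let $\lambda$ be an optimal labelling. Let $U$ consist of $a_0$ and all arcs $(s,i,(w,x'))$ for which the first $i$ entries of $x'_{\lambda(w)}\in\mathbb Z_q^q$ are nonzero. In every section, $U$ contains a fraction $\alpha_i$ of the arcs of class $i$. By (4), the expansions cost $m(T_q-2T_0)$.

With probability at least $1-\varepsilon-t\zeta\ge1-2\varepsilon$, we have $\lambda(u)\notin S$ and all edges $uw_1,\dots,uw_t$ are satisfied. In that case, put $\xi=x_{\lambda(u)}$. Every $(w,x')\in Q_\sigma$ then has $x'_{\lambda(w)}=\xi+\sigma$. So $\sigma$ is blocked exactly if $\sigma_l\ne-\xi_l$ for all $l\le|\sigma|$.

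The blocked sequences thus form a complete $(q-1)$-ary tree of depth $q$. The weight of $\sigma$ in (6) is the number of leaves of this tree that extend $\sigma$, so the penalty is $(q-1)^q=T_0$. Altogether,
$$\operatorname{cost}(U)\le m(T_q-2T_0)+mT_0+2\varepsilon mT_q=mT_q(1-\alpha_q+2\varepsilon). \tag{7}$$

*Value at most $\zeta$.* We show that every $U$ satisfies
$$\operatorname{cost}(U)\ge mT_q(1-2\varepsilon). \tag{8}$$
This is clear if $a_0\notin U$, so let $a_0\in U$. Fix a class $i$, and put
$$Y_s=\{p\in P:(s,i,p)\in U\},\qquad \rho_i=\sum_s\frac{|Y_s|}{Hq^{|s|}|P|}.$$
The expansions of class $i$ cost $m\kappa_i(1-\rho_i)$. Let $G_i$ be the event that all $q^i$ sequences of length $i$ are blocked. We claim that
$$\Pr[G_i]\ge\rho_i-2\varepsilon. \tag{9}$$

Call a word $s$ *dense* if $\nu_u(Y_s)>2\delta$. This depends on the scenario only through $u$. Let $\omega[h]$ be the prefix of $\omega$ of length $h$. As the bipartite graph is regular, $\rho_i=\mathbb E[\nu_u(Y_{\omega[h]})]$. Hence $\omega[h]$ is dense with probability at least $\rho_i-2\delta$.

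For $\sigma\in\mathbb Z_q^i$, let $Z_\sigma$ be the set of lengths of the dense prefixes of $\omega^\sigma$. We exclude two events.

1. *Some $Z_\sigma$ is mixed.* For fixed $\sigma$, the word $\omega^\sigma$ is uniform given $(u,h,j)$. So $(u,\omega^\sigma)$, and with it $Z_\sigma$, is independent of $(h,j)$. By Lemma 2 and a union bound, this event has probability at most $q^q(q+1)/J=\varepsilon$.
2. *Some $Q_\sigma$ misses $Y_s$ for some dense word $s$.* By Lemma 3 and a union bound over all $s$ and $\sigma$, this event has probability at most $6\delta q^{H+q}$.

Suppose that $\omega[h]$ is dense and neither event occurs. The all-zero sequence has $\omega^\sigma=\omega$, so its set $Z_\sigma$ contains $h$. This set is not mixed and therefore meets $B_0$.

All words $\omega^\sigma$ agree with $\omega$ up to the end of $B_0$. Hence every $Z_\sigma$ meets $B_0$ and, not being mixed, also meets $B_i$. Thus every $\omega^\sigma$ has a dense prefix $s$ with $|s|\in B_i$. For this prefix there is a point $p\in Q_\sigma\cap Y_s$, and the arc $(s,i,p)$ lies in $\Gamma_\sigma\cap U$. So $G_i$ occurs. Since $2\delta+6\delta q^{H+q}\le\varepsilon$, this proves (9).

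By (6), the penalty of a scenario is always at least $T_0$, and it is at least $T_i$ if $G_i$ occurs. Taking the largest such $i$, we see that it is at least $T_0+\sum_i\kappa_i\mathbf 1[G_i]$. With (9) and (4), we obtain
$$\frac{\operatorname{cost}(U)}{m}\ \ge\ \sum_{i=1}^q\kappa_i(1-\rho_i)+T_0+\sum_{i=1}^q\kappa_i(\rho_i-2\varepsilon)\ \ge\ T_q(1-2\varepsilon),$$
which is (8).

Lemma 1 turns the construction into a railway instance of the required form in polynomial time. By (5), (7) and (8), a $\gamma$-approximation would distinguish the two cases. ∎

The lower bound also holds for a single scenario with several pulses. For this, let the trains of the $n$-th scenario leave at time $n\tilde t$ and merge all scenarios.

The reduction relies on junctions. The next two results show that, for trains starting at the root, the first junction already makes the difference.

### 4.1 Complexity on Paths

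**Theorem 3.** *Let the network be a directed path, let the timetable be pulsed, and let all optional trains start at the root. Then the robust design problem can be solved in polynomial time with one minimum cut computation, for arbitrary costs, penalties and numbers of scenarios.*

*Proof.* Assume that the instance is feasible. Call an arc $a$ *forced* if $d_{g,a}>|O_{g,a}|$ for some pulse $g$. An expansion vector $b$ admits feasible cancellations exactly if it expands all forced arcs. Fix such a vector, and put $r_{g,a}=d_{g,a}-\tilde c_ab_a$.

Let $p_1<p_2<\dots$ be the distinct positive penalties, and let $p_0=0$. Let $n_{g,a,l}$ be the number of trains in $O_{g,a}$ with penalty below $p_l$. Every solution cancels at least
$$M_{g,l}=\max\Bigl\{0,\ \max_a\,(r_{g,a}-n_{g,a,l})\Bigr\}$$
trains of $g$ with penalty at least $p_l$.

A greedy rule attains all these bounds at once. It processes the arcs from last to first, so that the sets $O_{g,a}$ grow. At arc $a$, it cancels a cheapest remaining train of $O_{g,a}$ as long as fewer than $r_{g,a}$ trains of $g$ are cancelled.

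Consider the last cancellation of a train with penalty at least $p_l$, if there is one, and let it happen at arc $a$. Directly after it, at most $r_{g,a}$ trains of $g$ are cancelled, including all $n_{g,a,l}$ trains of $O_{g,a}$ with penalty below $p_l$. So at most $M_{g,l}$ cancelled trains have penalty at least $p_l$. The minimum total penalty for $b$ is therefore
$$\sum_{g,l}(p_l-p_{l-1})\,M_{g,l}=\sum_{g,l}\ \sum_{\mu=1}^{|g|}(p_l-p_{l-1})\,\mathbf 1[M_{g,l}\ge\mu].$$

If $M_{g,l}\ge\mu$ holds even with all arcs expanded, the term $(g,l,\mu)$ is constant and we drop it. Any other term vanishes exactly if all arcs of $A_{g,l,\mu}=\{a:d_{g,a}-n_{g,a,l}\ge\mu\}$ are expanded.

This is the selection problem of Balinski [2] and Rhys [12]. We build a flow network with a source, a sink, one node per remaining term and one node per railway arc. It has the following edges:

- from the source to each term $(g,l,\mu)$, with capacity $p_l-p_{l-1}$;
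- from each term to all $a\in A_{g,l,\mu}$, and from the source to all forced arcs, with infinite capacity;
- from each arc $a$ to the sink, with capacity $k_a$.

Read the arcs on the source side of a finite cut as expanded. For a given set of such arcs, the cheapest cut pays exactly their expansion costs and the terms that do not vanish. A minimum cut therefore gives an optimal solution. ∎

### 4.2 Complexity on Arborescences with One Junction

**Theorem 4.** *The robust design problem is APX-hard on arborescences with one junction and two leaves. This holds even if all trains are optional and leave the root at time 0, and all expansion costs and penalties equal 1.*

*Proof.* We reduce from minimum vertex cover in cubic graphs, which is APX-hard [1], and use Lemma 1. Let $(X,F)$ be a cubic graph whose smallest vertex cover has size $\tau$.

The network is a trunk that splits into two branches. The trunk starts with an arc $a_0$ of cost $3|X|+|F|$. Each vertex $x$ has three arcs of cost 1: the arc $x^0$ on the trunk, $x^1$ on the first branch and $x^2$ on the second branch.

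Each scenario has excess 1 on a listed set of arcs and excess 0 elsewhere. For each vertex $x$ we take the sets $\{x^0,x^1\}$ and $\{x^0,x^2\}$. For each edge $xy$, in one orientation, we take $\{a_0,x^1,y^2\}$.

The expansions and the two scenarios of a vertex $x$ together cost 2 if none of its arcs is expanded. They cost exactly 3 if $x^0$ is expanded, and at least 3 in the remaining cases. If $a_0$ is not expanded, the scenario of an edge $xy$ costs 2 if neither $x^1$ nor $y^2$ is expanded, and 1 otherwise.

Expanding all arcs of the vertices in a minimum cover thus costs $2|X|+|F|+\tau$. Conversely, consider a solution of cost $2|X|+|F|+\tau'$. If it expands $a_0$, then $\tau'\ge|X|$ and we take $X$ as a cover. Otherwise we take all vertices with an expanded arc and add one end of each edge that is still uncovered. In both cases the cover has size at most $\tau'$.

In a cubic graph, $\tau\ge|F|/3=|X|/2$, so $2|X|+|F|\le7\tau$. A $(1+\varepsilon)$-approximation for the design problem therefore gives a $(1+8\varepsilon)$-approximation for vertex cover. ∎

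## 5 Conclusion and Outlook

On an arborescence with a pulsed timetable, choosing expansions is easy once the trains are fixed, and choosing trains is easy once the expansions are fixed. The joint decision can be approximated within $e/(e-1)$, and under the Unique Games Conjecture every smaller constant factor is NP-hard. If all trains start at the root, paths are solvable exactly, while one junction already rules out an approximation scheme unless P = NP.

The lower bounds carry over to every more general model with the same objective. The algorithm does not, because overlapping capacity windows and headways can destroy total unimodularity. We leave the best factor for these models open. The same question remains for paths on which optional trains start at different stations.

## References

1. P. Alimonti, V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science* 237:123–134, 2000.
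2. M. L. Balinski. On a selection problem. *Management Science* 17:230–231, 1970.
3. N. Bansal, S. Khot. Optimal long code test with one free bit. *FOCS*, 453–462, 2009.
4. D. Bienstock, M. X. Goemans, D. Simchi-Levi, D. Williamson. A note on the prize collecting traveling salesman problem. *Mathematical Programming* 59:413–420, 1993.
5. N. Friesen, T. Sander, C. Büsing, K. Nachtigall, N. Nießen. The complexity of the timetable-based railway network design problem. arXiv:2308.00420, 2023.
6. M. X. Goemans. Combining approximation algorithms for the prize-collecting TSP. arXiv:0910.0553, 2009.
7. R. Hassin, D. Segev. Rounding to an integral program. *Operations Research Letters* 36:321–326, 2008.
8. S. Khot. On the power of unique 2-prover 1-round games. *STOC*, 767–775, 2002.
9. P. Li, X. Tu, Z. Zhang, Y. Cao. Partial interval multicover: Approximation and complexity. *Theoretical Computer Science* 1075:115958, 2026.
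10. E. Mossel, R. O'Donnell, K. Oleszkiewicz. Noise stability of functions with low influences: Invariance and optimality. *Annals of Mathematics* 171:295–341, 2010.
11. OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.
12. J. M. W. Rhys. A selection problem of shared fixed costs and network flows. *Management Science* 17:200–207, 1970.
13. T. Sander, N. Friesen, K. Nachtigall, N. Nießen. Robust railway network design based on strategic timetables. arXiv:2308.00483, 2023.
14. A. Schöbel, G. R. Raidl, I. Grujičić, G. Besau, G. Schuster. An optimization model for integrated timetable based design of railway infrastructure. *RailCopenhagen*, 765–774, 2013.
15. A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, 1986.
16. O. Svensson. Hardness of vertex deletion and project scheduling. *Theory of Computing* 9:759–781, 2013. Statements are numbered as in arXiv:1206.3408.
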